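# A Short Convergence Proof for Quasi-Newton Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Jiang and Ralph for quasi-Newton piecewise sequential quadratic programming. Their strict Mangasarian–Fromovitz and piecewise second-order conditions are assumed. One identity for the subproblem yields local linear convergence under bounded deterioration, and primal superlinear convergence of a convergent primal–dual sequence under a projected Dennis–Moré condition. If the Hessian of the Lagrangean is positive definite and pointwise Lipschitz at the solution, BFGS and DFP converge locally and superlinearly in the primal and dual variables together. The Lipschitz condition is used tacitly in the original proof, and an example shows that it cannot be omitted.

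**Key Words.** Complementarity constraints, piecewise sequential quadratic programming, quasi-Newton method, BFGS, DFP, superlinear convergence.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) has the form

$$
\min f(z)\quad\text{subject to}\quad g(z)\ge 0,\qquad 0\le F(z)\perp y\ge 0, \tag{1}
$$

where $z=(x,y)\in\Re^{n+m}$ and $f,g,F$ are $C^2$. Its feasible set is a finite union of branches, each described by ordinary equations and inequalities. Piecewise sequential quadratic programming (PSQP) takes an SQP step on a branch selected at the current point [11]. Jiang and Ralph [9] introduced a quasi-Newton version, QN-PSQP. Their main results are a sufficient condition for superlinear convergence and the local superlinear convergence of BFGS and DFP [9, Propositions 5.1 and 6.2].

Their proof rests on the theory of Bonnans [2], in which semistability bounds the error of nearby solutions of the subproblem and hemistability shows that such solutions exist. A separate long argument treats the Dennis–Moré condition, and the matrix estimates are taken from [3, 6].

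Later work has sharpened the SQP theory; see [8]. Fernández, Izmailov and Solodov [7] characterize primal superlinear convergence without a constraint qualification, using a primal error bound and the critical cone at the solution. Sarabi [13] extends this to composite problems. These characterizations take convergence of the iterates as a hypothesis. The recent elementary convergence proof of Nurkanović [12] invokes a sensitivity theorem under linear independence and strong second-order sufficiency, and returns to semistability and hemistability for the weaker assumptions considered here.

Our aim is to prove the theorems of [9] without this apparatus. Comparing the optimality conditions of the subproblem with those of (1) gives the identity (8) below. For a convex subproblem it bounds a sum of three nonnegative terms: a curvature term and two complementarity gaps. Keeping all three controls *every* solution and multiplier of the subproblem, without first showing that they are close to the solution of (1). The resulting estimate serves for both the linear and the superlinear convergence of BFGS and DFP. We use no stability theorem or error bound. The only outside facts are Farkas' lemma, the KKT conditions for linear constraints, and the fact that $h-Ph$ lies in the polar of a closed convex cone when $P$ is the projection onto that cone.

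Several ingredients are borrowed. The normalization argument of Lemma 3.1 is standard in this theory [2, 7]. The Frobenius-norm view of the updates is due to Broyden, Dennis and Moré [3, 5]. A potential that adds the squared matrix error to the distance from the solution was used for randomized BFGS by Kovalev et al. [10].

Two statements in [9] need a hypothesis that is not printed there. The BFGS and DFP results need more than $C^2$ data. We assume exactly the regularity that their original proof uses, and show in the Appendix that they are false without it. The Dennis–Moré statement for affine constraints also needs a small correction, given in Section 7.

Sections 2 and 3 contain the assumptions and the basic identity. Linear convergence is proved in Section 4, the Dennis–Moré result in Section 5, and the BFGS and DFP theorem in Section 6, which does not depend on Section 5. Section 7 treats affine constraints.

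Vector norms are Euclidean and $\|\cdot\|_F$ is the Frobenius norm. For real sequences, $a_k\le o(s_k)$ means $\limsup a_k/s_k\le0$.

## 2 Preliminaries

### 2.1 Branches

Put $c(z)=(g(z),F(z),y)$. Let $\mathcal A(z)$ be the set of partitions $(\mathcal J,\mathcal K)$ of $\{1,\dots,m\}$ such that $i\in\mathcal J$ whenever $F_i(z)<y_i$, and $i\in\mathcal K$ whenever $F_i(z)>y_i$. Given a partition, let $\mathcal E$ index the components $F_i$ ($i\in\mathcal J$) and $y_i$ ($i\in\mathcal K$) of $c$. The corresponding branch is $\{z:c(z)\in S\}$, where $S$ and its dual cone are

$$
S=\{u\ge0: u_i=0 \text{ for } i\in\mathcal E\},\qquad S^*=\{\lambda:\lambda_i\ge0\text{ for } i\notin\mathcal E\}.
$$

Fix a feasible point $z^*$, and write $c^*=c(z^*)$ and $G_*=c'(z^*)$. Every branch in $\mathcal A(z^*)$ contains $z^*$. By continuity, $\mathcal A(z)\subset\mathcal A(z^*)$ for $z$ near $z^*$.

### 2.2 Stationarity and second-order conditions

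The Lagrangean is $L(z,\lambda)=f(z)-\lambda^Tc(z)$. The following two assumptions are those of [9].

**Assumption 1 (MPCC-SMFCQ).** There is a vector $\lambda^*$ which, for every branch in $\mathcal A(z^*)$, is the unique solution of

$$
\nabla f(z^*)=G_*^T\lambda,\qquad \lambda\in S^*,\qquad \lambda^Tc^*=0. \tag{2}
$$

Write $w^*=(z^*,\lambda^*)$ and $A=\nabla^2_{zz}L(w^*)$. For each such branch define the closed cones

$$
\begin{aligned}
T&=\{u: u_i=0\text{ if } i\in\mathcal E,\ \ u_i\ge0\text{ if } c_i^*=0\},\\
D&=\{\mu:\mu_i\ge0\text{ if } i\notin\mathcal E\text{ and }\lambda_i^*=0\}.
\end{aligned}
$$

Then $S-c^*\subset T$, and $D$ contains both $S^*$ and $S^*-\lambda^*$. The approximate critical cone of the branch at $z$ is

$$
\mathcal C(z)=\{v: c'(z)v\in T,\ \lambda^{*T}c'(z)v=0\}.
$$

In components, $c_i'(z)v=0$ if $i\in\mathcal E$ or $\lambda_i^*>0$, and $c_i'(z)v\ge0$ for the other indices with $c_i^*=0$. The critical cone is $\mathcal C(z^*)$.

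**Assumption 2 (piecewise SOSC).** For every branch in $\mathcal A(z^*)$, we have $v^TAv>0$ for all nonzero $v\in\mathcal C(z^*)$.

## 3 The SQP Step on a Branch

Let $G=c'(z)$ and let $B$ be symmetric. The subproblem at $z$ is

$$
\min_d\ \nabla f(z)^Td+\tfrac12d^TBd\quad\text{subject to}\quad u:=c(z)+Gd\in S. \tag{3}
$$

Every solution $d$ has a multiplier $\lambda^+$, that is,

$$
\nabla f(z)+Bd=G^T\lambda^+,\qquad\lambda^+\in S^*,\qquad u^T\lambda^+=0. \tag{4}
$$

Set $w^+=(z+d,\lambda^+)$ and

$$
e=z-z^*,\qquad e^+=e+d,\qquad \mu=\lambda^+-\lambda^*\in D.
$$

From (2), (4) and Taylor's formula,

$$
G^T\mu=\nabla_zL(z,\lambda^*)+Bd,\qquad\text{where}\quad \nabla_zL(z,\lambda^*)=Ae+o(\|e\|), \tag{5}
$$

$$
u-c^*=Ge^++q,\qquad\text{where}\quad q=c(z)-c^*-Ge=O(\|e\|^2). \tag{6}
$$

The two complementarity gaps $u^T\lambda^*$ and $\mu^Tc^*=(\lambda^+)^Tc^*$ are nonnegative, since each pairs a vector of $S$ with one of $S^*$. Since $u^T\lambda^+=0$,

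$$
\mu^T(u-c^*)=-u^T\lambda^*-\mu^Tc^*\le0. \tag{7}
$$

Substituting (6) into (7) gives the basic identity

$$
(e^+)^TG^T\mu+u^T\lambda^*+\mu^Tc^*=-q^T\mu. \tag{8}
$$

The next lemma restates Assumptions 1 and 2 for sequences.

**Lemma 3.1** *Fix a branch in $\mathcal A(z^*)$. Let $G_k\to G_*$ and $s_k>0$.*

*(i) Under Assumption 1, if $\mu^k\in D$, $G_k^T\mu^k=o(s_k)$ and $(\mu^k)^Tc^*\le o(s_k)$, then $\mu^k=o(s_k)$.*

*(ii) Under Assumption 2, if $u^k\in S$, $u^k-c^*=G_kv^k+o(s_k)$, $(u^k)^T\lambda^*=o(s_k)$ and $(v^k)^TAv^k\le o(s_k^2)$, then $v^k=o(s_k)$.*

**Proof.** (i) Otherwise, along a subsequence, $s_k=O(\|\mu^k\|)$ and $\mu^k/\|\mu^k\|$ tends to a unit vector $\mu\in D$ with $G_*^T\mu=0$ and $\mu^Tc^*\le0$. For small $\varepsilon>0$ we have $\lambda^*+\varepsilon\mu\in S^*$, so $0\le(\lambda^*+\varepsilon\mu)^Tc^*\le0$. Thus $\lambda^*+\varepsilon\mu$ is a second solution of (2).

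(ii) Otherwise, along a subsequence, $s_k=O(\|v^k\|)$ and $v^k/\|v^k\|$ tends to a unit vector $v$. Then $G_*v=\lim(u^k-c^*)/\|v^k\|$ lies in $T$ and is orthogonal to $\lambda^*$. So $v\in\mathcal C(z^*)$, although $v^TAv\le0$. □

## 4 Quasi-Newton Methods and Local Linear Convergence

**Algorithm: QN-PSQP**

**Step 1.** Take $z^0$ and a symmetric positive definite matrix $B_0$. Set $k=0$.

**Step 2.** Select any branch in $\mathcal A(z^k)$.

**Step 3.** Solve (3) with $(z,B)=(z^k,B_k)$. Let $d^k$ be the solution and $\lambda^{k+1}$ any multiplier.

**Step 4.** Set $z^{k+1}=z^k+d^k$, choose a symmetric positive definite $B_{k+1}$, increase $k$ and return to Step 2.

We write $w^k=(z^k,\lambda^k)$. The vector $\lambda^0$ plays no part in the iteration.

**Proposition 4.1** *Under Assumptions 1 and 2 there is a constant $C$ with the following property. For all $(z,B)$ near $(z^*,A)$ with $B$ positive definite, and every branch in $\mathcal A(z)$, the subproblem (3) has a solution, and for each of its multipliers*

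$$
\|w^+-w^*\|\le C\|(B-A)e\|+o(\|e\|). \tag{9}
$$

*The last term is independent of $B$ and the branch. In particular, for each $r\in(0,1)$, in a smaller neighbourhood of $(z^*,A)$,*

$$
\|w^+-w^*\|\le r\|z-z^*\|. \tag{10}
$$

**Proof.** Since $\mathcal A(z^*)$ is finite, it suffices to treat one of its branches. We suppress sequence indices.

Suppose (3) is infeasible along a sequence $z\to z^*$. Farkas' lemma gives unit vectors $\nu\in S^*\subset D$ with $G^T\nu=0$ and $\nu^Tc(z)<0$. Lemma 3.1(i) with $s_k=1$ gives $\nu\to0$, which is absurd. So (3) is feasible near $z^*$, and it has a solution because $B$ is positive definite.

Put $\rho=\nabla_zL(z,\lambda^*)-Be$ and $\tau=\|\rho\|+\|e\|^2$. By (5),

$$
G^T\mu=Be^++\rho,\qquad \rho=(A-B)e+o(\|e\|).
$$

It is therefore enough to prove that $s:=\|w^+-w^*\|\le C\tau$ near $(z^*,A)$. If no such $C$ exists, there is a sequence $(z,B)\to(z^*,A)$ with $s>0$ and $\tau=o(s)$. Identity (8) reads

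$$
(e^+)^TBe^++u^T\lambda^*+\mu^Tc^*=-\rho^Te^+-q^T\mu=O(\tau s). \tag{11}
$$

All three terms on the left are nonnegative, so each is $O(\tau s)$. Each is thus $o(s)$, because $\tau\to0$, and also $o(s^2)$, because $\tau=o(s)$.

Since $B\to A$ and $q=o(s)$, Lemma 3.1(ii) gives $e^+=o(s)$. Then $G^T\mu=Be^++\rho=o(s)$, and Lemma 3.1(i) gives $\mu=o(s)$. This contradicts $s=\|(e^+,\mu)\|$. □

**Remark 4.1** The proof of (9) applies verbatim to all solutions when $B$ is only positive semidefinite, and solutions still exist. Indeed, a feasible convex program (3) without a solution has a unit direction $v$ with $Gv\in S$, $Bv=0$ and $\nabla f(z)^Tv<0$. A limit of such directions would lie in $\mathcal C(z^*)$ and satisfy $Av=0$. For indefinite $B$, (9) holds for all KKT pairs of (3) with $d$ small, since the first term of (11) is then $o(s)$ automatically.

**Proposition 4.2** *Let Assumptions 1 and 2 hold. Put $(X_k,X_*)=(B_k,A)$ or, if $A$ is nonsingular, $(X_k,X_*)=(B_k^{-1},A^{-1})$. Suppose that $\beta_k=\|X_k-X_*\|'$, in some matrix norm, satisfies*

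$$
\beta_{k+1}\le(1+\kappa_1\sigma_k)\beta_k+\kappa_2\sigma_k,\qquad \sigma_k=\max\{\|w^k-w^*\|,\|w^{k+1}-w^*\|\},
$$

*with constants $\kappa_1,\kappa_2>0$. Let $r\in(0,1)$. If $(w^0,X_0)$ is close enough to $(w^*,X_*)$, then QN-PSQP is well defined and $\|w^{k+1}-w^*\|\le r\|w^k-w^*\|$ for all $k$.*

**Proof.** Let $V_k=\beta_k+(\kappa_1+\kappa_2)\|w^k-w^*\|/(1-r)$. Choose $\delta\in(0,1]$ so that $V_k\le\delta$ places $(z^k,B_k)$ in the neighbourhood of (10). If $V_k\le\delta$, then $\sigma_k=\|w^k-w^*\|$ and $\beta_{k+1}\le\beta_k+(\kappa_1+\kappa_2)\sigma_k$, whence $V_{k+1}\le V_k$. So $V_0\le\delta$ suffices. □

## 5 Superlinear Convergence

Let $P_k$ be the Euclidean projection onto any closed convex cone that contains $\mathcal C(z^k)$ for the branch selected at iteration $k$. One such cone is the relaxed approximate critical cone of [9]. It is obtained from the componentwise description of $\mathcal C(z^k)$ by shrinking $\mathcal E$ to the indices that are equations on every branch at $z^*$.

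**Proposition 5.1** *Let Assumptions 1 and 2 hold, and let QN-PSQP generate a sequence $w^k\to w^*$. If*

$$
P_k[(A-B_k)d^k]=o(\|d^k\|), \tag{12}
$$

*then $z^k\to z^*$ Q-superlinearly.*

**Proof.** Drop the index $k$ and put $s=\|e\|+\|e^+\|\ge\|d\|$. We must show that $e^+=o(s)$. We may ignore indices with $s=0$ and treat the indices belonging to each branch separately.

The vector $h=(A-B)d$ differs from $Ph=o(s)$ by an element of the polar of $\mathcal C(z)$. By Farkas' lemma that element is $-G^T\nu$, with $\nu\in D$ and $\nu^Tc^*=0$. Hence (5) becomes

$$
G^T(\mu-\nu)=Ae^++o(s). \tag{13}
$$

As $\mu\to0$ and $s\to0$, we get $G^T\nu\to0$. Lemma 3.1(i) with $s_k=1$ gives $\nu\to0$.

For large $k$, $\lambda_i^*\ne0$ implies $\lambda_i^+\ne0$ and so $u_i=0$. Therefore $u^T\lambda^*=0$. Moreover, $u_i>0$ implies $i\notin\mathcal E$ and $\lambda_i^*=0$, hence $\nu_i\ge0$. Thus $\nu^T(u-c^*)\ge0$. Multiplying (13) by $e^+$ and using (6) and (7),

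$$
(e^+)^TAe^+=(\mu-\nu)^T(u-c^*)-(\mu-\nu)^Tq+o(s^2)\le o(s^2).
$$

Lemma 3.1(ii) gives $e^+=o(s)$. □

## 6 BFGS, DFP and Convergence

Let $t=\nabla_zL(z+d,\lambda^+)-\nabla_zL(z,\lambda^+)$, and define

$$
U(X,a,b)=\Big(I-\frac{ba^T}{a^Tb}\Big)X\Big(I-\frac{ab^T}{a^Tb}\Big)+\frac{bb^T}{a^Tb}.
$$

Both updates have the form $X^+=U(X,a,b)$, with

$$
\textbf{(DFP)}\quad (X,a,b)=(B,d,t),\qquad\qquad \textbf{(BFGS)}\quad (X,a,b)=(B^{-1},t,d).
$$

The method stops if $d=0$.

**Assumption 3.** $A$ is positive definite. (This implies Assumption 2.)

**Assumption 4.** $\nabla^2_{zz}L(z,\lambda^*)-A=O(\|z-z^*\|)$ as $z\to z^*$.

Assumption 4 is not listed in [9], but the proof there depends on it. The secant estimate of [9, Lemma 6.1] implies Assumption 4, as one sees by taking $\lambda=\lambda^*$ and letting $z^+\to z$.

**Proposition 6.1** *Let Assumptions 1, 3 and 4 hold, and let $r\in(0,1)$. If $(z^0,B_0)$ is close enough to $(z^*,A)$, then QN-PSQP with the DFP or the BFGS update is well defined, whichever branches are selected, and*

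$$
\|w^{k+1}-w^*\|\le r\|z^k-z^*\|\quad\text{for all }k.
$$

*Either the method stops at $w^*$, or $\|w^{k+1}-w^*\|=o(\|z^k-z^*\|)$. In the latter case both $\{z^k\}$ and $\{w^k\}$ converge Q-superlinearly.*

**Proof.** The subproblem and both updates are invariant under the change of variables $z\mapsto A^{1/2}z$. This changes (9) and (10) only by constant factors, and $r$ is arbitrary, so we may assume $A=I$.

Put $E=X-I$. We work in a neighbourhood of $(z^*,I)$ in which (9) and (10) hold, $\|E\|_F\le\frac12$ and $C\|B-I\|\le\frac12$. If $d=0$, then (10) forces $w^+=w^*$. So let $d\ne0$.

The vector $t$ equals the average of $\nabla^2_{zz}L(\cdot,\lambda^+)$ over $[z,z+d]$, applied to $d$. By (10) and Assumption 4,

$$
\|t-d\|=O(\|e\|)\,\|d\|. \tag{14}
$$

After shrinking the neighbourhood, $a^Tb>0$, so the update is defined and preserves positive definiteness.

The map $U$ is unchanged when $a$ and $b$ are multiplied by the same nonzero number. It is smooth near the compact set $\{\|X-I\|_F\le\frac12,\ \|a\|=1,\ b=a\}$. Hence (14) gives

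$$
E^+=U(X,a,a)-I+O(\|e\|)=QEQ+O(\|e\|),\qquad Q=I-\frac{aa^T}{\|a\|^2}.
$$

As $Q$ is an orthogonal projector, $\|QEQ\|_F^2\le\|EQ\|_F^2=\|E\|_F^2-\theta^2$, where $\theta=\|Ea\|/\|a\|$. So, for a constant $\kappa>0$,

$$
\|E^+\|_F^2\le\|E\|_F^2-\theta^2+\kappa\|e\|.
$$

Together with (10), this shows that

$$
V=\|E\|_F^2+\frac{\kappa}{1-r}\|e\|\qquad\text{satisfies}\qquad V^+\le V-\theta^2. \tag{15}
$$

A small sublevel set of $V$ lies in our neighbourhood, and by (15) the iterates never leave it. This proves the first assertion. For an infinite run it also gives $\sum_k\theta_k^2\le V_0$, so $\theta_k\to0$.

Consequently $(B-I)d=o(\|d\|)$. For DFP this is the statement $\theta\to0$. For BFGS it follows from $(B-I)t=-BEt$ and (14). Finally, insert $e=e^+-d$ in (9) and use $\|d\|\le2\|e\|$:

$$
\|w^+-w^*\|\le C\|(B-I)e^+\|+C\|(B-I)d\|+o(\|e\|)\le\tfrac12\|w^+-w^*\|+o(\|e\|).
$$

Thus $\|w^+-w^*\|=o(\|e\|)$. □

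This contains Propositions 6.1 and 6.2 of [9], where the superlinear rate is stated for $\{z^k\}$ only.

## 7 Linear Complementarity Constraints

Suppose $g$ and $F$ are affine and $z^*$ is a local minimizer of (1). Then (2) has a solution on each branch at $z^*$. Fix one, $\lambda^*$, for each branch. Neither $A=\nabla^2f(z^*)$ nor the cone $\mathcal C(z)=\mathcal C(z^*)$ depends on this choice.

**Proposition 7.1** *In this setting let Assumption 2 hold.*

*(i) Propositions 4.1, 4.2 and 6.1 hold without Assumption 1, with $z$ in place of $w$ throughout.*

*(ii) If $z^k\to z^*$, $B_kd^k\to0$ and (12) holds, then $z^k\to z^*$ Q-superlinearly.*

**Proof.** (i) The step $d=-e$ is feasible for (3), and $q=0$. The right side of (11) is then $-\rho^Te^+$. So the proof of Proposition 4.1 works with $s=\|e^+\|$ and ends at Lemma 3.1(ii). Since $t$ does not depend on $\lambda^+$, the other two proofs are unchanged.

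(ii) Define $s$ and $h$ as in Section 5. Split the indices into finitely many classes according to the branch and the set of zero components of $u$. In an infinite class, the vectors $G^T\lambda^+=\nabla f(z)+Bd$ lie in the fixed closed cone $\{G^T\lambda:\lambda\in S^*,\ u^T\lambda=0\}$ and tend to $\nabla f(z^*)$. Thus $\nabla f(z^*)=G^T\lambda$ for such a $\lambda$, and

$$
0\le u^T\lambda^*=\nabla f(z^*)^Te^+=\lambda^T(u-c^*)\le0.
$$

Hence $e^+\in\mathcal C(z^*)$, and so $h^Te^+\le(Ph)^Te^+=o(s^2)$. Now (5) and (8) give $(e^+)^TAe^+\le h^Te^++o(s^2)\le o(s^2)$, and Lemma 3.1(ii) applies. □

The condition $B_kd^k\to0$ holds whenever $\{B_k\}$ is bounded. It is absent from [9, Proposition 7.1(iii)], but it cannot be dropped. Minimize $x$ subject to $x\ge0$ and $0\le1\perp y\ge0$, with $z^0=(1,0)$ and $B_k=(2/x^k)I$. The relaxed critical cone is $\{0\}$, so (12) holds, yet $x^{k+1}=x^k/2$.

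## 8 Appendix: Assumption 4 Cannot Be Omitted

Nothing above depends on this section. It shows that the BFGS and DFP results fail for general $C^2$ data. We do not claim that Assumption 4 is the weakest possible; An [1] analyses a safeguarded BFGS method under a square-Dini condition. As is usual for such examples (see, e.g., [4]), the run is constructed first and the objective afterwards.

**Proposition 8.1** *For each of the two updates there are a problem (1) with $C^2$ data satisfying Assumptions 1 and 3, and an infinite run of QN-PSQP, such that $z^k\to z^*$, $\lambda^k=\lambda^*$, a subsequence of $\{B_k\}$ tends to $A$, and*

$$
\limsup_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\ge3.
$$

Restarting this run at late indices of the subsequence shows that no neighbourhood of $(w^*,A)$ guarantees even Q-linear convergence.

**Proof.** We choose nonzero vectors $p^k\in\Re^2$, which will be the gradients. Set $d^k=-B_k^{-1}p^k$ and $t^k=p^{k+1}-p^k$, and let the update determine $B_{k+1}$. Both updates satisfy $B_{k+1}d^k=t^k$.

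*Moves.* Suppose $p^k$ is parallel to $v$. Given $\alpha\neq0$ with $\gamma:=\alpha v^TB_k^{-1}v>-1$, take $p^{k+1}=-\gamma p^k$. Then $t^k=(1+\gamma)B_kd^k$, and both updates give

$$
B_{k+1}=B_k+\alpha vv^T.
$$

Next take $p^{k+2}=\varepsilon v'$, for any desired direction $v'$. As $\varepsilon\to0$ we have $t^{k+1}\to B_{k+1}d^{k+1}$, and so $B_{k+2}\to B_{k+1}$. This pair of steps, called a move, adds $\alpha vv^T$ to the matrix with arbitrarily small error and then turns the gradient to $v'$. We always take $\|p^{k+2}\|\le\frac18\min\{\|p^k\|,\|p^{k+1}\|\}$.

*Rounds.* Start with $B_0=I$ and $p^0=(1,0)$, and perform rounds $j=j_0,j_0+1,\dots$, with $j_0$ large. Round $j$ begins with the matrix $I+O(j^{-3})$ and visits the targets

$$
M_i=\operatorname{diag}\big(1,\ 1-\tfrac{3i}{4j^3}\big),\qquad i=1,\dots,j^3.
$$

Any symmetric $2\times2$ matrix of norm $O(j^{-3})$ is a combination, with coefficients $O(1/j)$, of the three matrices $vv^T$ for $v=(1,0)$, $(1,1/j)$, $(1,-1/j)$. An arbitrarily small perturbation makes the coefficients nonzero. Thus three moves with $\gamma=O(1/j)$ bring the matrix within $j^{-3}$ of the next target.

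After the last target, $\operatorname{diag}(1,\frac14)$, make one final move with $v=(0,1)$ and $\alpha=\frac34$. It has $\gamma=3+O(j^{-3})$ and returns the matrix to $I+O(j^{-3})$. All implied constants are absolute.

Before the final move of round $j$, every matrix is within $O(1/j)$ of a target, and every $d^k$ makes an angle $O(1/j)$ with the first axis. In both steps of the final move, $B_{k+1}=I+O(j^{-3})$. In all cases,

$$
t^k-d^k=(B_{k+1}-I)d^k=O(1/j)\,\|p^k\|. \tag{16}
$$

*The objective.* For large $j_0$, every move has $0<|\gamma|\le\frac12$ or $2\le\gamma\le4$. Hence any two of the numbers $\|p^k\|$ differ by a factor of at least 2, and $\sum_{i\ge k}\|p^i\|\le8\|p^k\|$. Put $x^k=-\sum_{i\ge k}d^i$, so that $x^{k+1}=x^k+d^k$. Since $p^k=-\sum_{i\ge k}t^i$, (16) gives

$$
\|p^k-x^k\|=O(1/j)\,\|p^k\|
$$

in round $j$. For large $j_0$, the closed balls with centres $x^k$ and radii $\|x^k\|/4$ are therefore disjoint.

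Let $\chi$ be smooth, equal to 1 near the origin and zero outside the ball of radius $\frac14$. Define

$$
\varphi(x)=\tfrac12\|x\|^2+\sum_k\chi\Big(\frac{x-x^k}{\|x^k\|}\Big)(p^k-x^k)^T(x-x^k).
$$

The derivatives of order $i=0,1,2$ of the $k$th summand are $o(\|x^k\|^{2-i})$. So $\varphi$ is $C^2$, with $\nabla\varphi(0)=0$, $\nabla^2\varphi(0)=I$ and $\nabla\varphi(x^k)=p^k$.

Now minimize $\varphi(x)+\frac12y^2$ subject to $0\le1\perp y\ge0$. Assumptions 1 and 3 hold with $z^*=0$, $\lambda^*=0$ and $A=I$. QN-PSQP generates the points $(x^k,0)$, the matrices $\operatorname{diag}(B_k,1)$ and zero multipliers. The matrices at the beginnings of the rounds tend to $I$. At the first step of each final move, $\|x^{k+1}\|/\|x^k\|\to3$ as $j\to\infty$. □
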